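\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A Kakutani dichotomy for branching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which offspring distributions can be told apart from the
generation sizes of one supercritical Galton--Watson process, with no moment
assumption beyond a finite mean. Two aperiodic processes are either singular
on survival or equivalent on their common paths, and the offspring
distributions equivalent to a given one are those of an affine space. We
describe this space by an explicit series for all regularly varying offspring
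probabilities, whatever the index. Limit posterior distributions follow, for
early as well as for late observations. The dichotomy can fail when the means
are infinite.
\end{abstract}

\section{Introduction}

We study what a single path of a branching process reveals about the mechanism
which produced it. Let $(X_n)_{n\ge0}$ be a supercritical Galton--Watson
process with offspring distribution $p=(p_k)_{k\ge0}$. The generation sizes
$X_{1:n}=(X_1,\ldots,X_n)$ are recorded, the individual families are not, and
both $p$ and the initial population $X_0$ are unknown.

Piau (2008) treated the binary case $p=(1-u)\delta_1+u\delta_2$, which models
the polymerase chain reaction. He proved that the posterior distribution of
$(X_0,u)$ converges and that, in the limit, $u$ is known exactly while $X_0$
remains uncertain. Chigansky, Jagers and Klebaner (2018) studied the
uncertainty on $X_0$ when the first cycles cannot be observed. For a general
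offspring distribution, a part of $p$ is learned and the rest stays uncertain,
like $X_0$. To locate the border, one must decide for which $p$ and $q$ the two
processes are mutually singular on the event of survival.

The mean and the variance can be estimated, see Harris (1948) and Heyde (1974).
Lockhart (1982) proved, under a moment condition, that nothing else can, apart
from the lattice which carries $p$; see also Guttorp (1991). Guttorp and Siegel
(1985) studied the analogous question for sparsely observed random walks.
Braunsteins, Hautphenne and Kerlidis (2025) extended Lockhart's theorem to
controlled processes with finite third moments. These impossibility results
rest on a rate in the central limit theorem. We know of no counterpart for
infinite variances, where sums of family sizes need not have any limit
distribution.

We solve the problem for all aperiodic distributions with finite means. The
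answer is a dichotomy in the manner of Kakutani (1948), and the condition which
decides between the two cases is \emph{linear} in $q-p$, as in the
Cameron--Martin theorem. We then compute this condition for regularly varying
tails. In that setting, no finite or countable list of parameters can play the
part which the mean and the variance play in Lockhart's theorem.

Several of our tools are classical. The passage from Hellinger distances to
path measures is due to Kabanov, Liptser and Shiryaev (1977). We use the
expansion of convolution powers of Bergstr\"om (1951), see also Roos (2010),
the information inequality of Stam (1959), a projection argument found in
Dembo, Kagan and Shepp (2001), and the truncation method of Fuk and Nagaev
(1971).

\section{Results}

Summable sequences indexed by $\mathbb Z$ are identified with signed measures.
Their entries are written $F_k$ or $F(k)$, their norm is $\|F\|=\sum_k|F_k|$,
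and $|F|$ is the sequence $(|F_k|)_k$. \emph{Products and powers of sequences
are convolutions.} Thus $p^N$ is the distribution of
$S_N=\xi_1+\cdots+\xi_N$, where $\xi,\xi_1,\xi_2,\ldots$ are independent with
distribution $p$. We write $1=\delta_0$ and $\nabla=\delta_0-\delta_1$. The
letters $a$ and $b$ always denote powers of two, and sums over them run through
$1,2,4,\ldots$

An offspring distribution is \emph{admissible} if its mean is finite and larger
than $1$ and if the differences between its atoms generate $\mathbb Z$. Let
$\PP^p_x$ be the distribution of $X_{1:\infty}$ when $X_0=x\ge1$. A transition
from $y$ to $z$ is \emph{possible} for $p$ if $p^y(z)>0$.

\begin{definition}[Invisible perturbations]
For summable sequences $F$ and $w\ge0$, let
$$
M(F,w)=\sum_k\frac{F_k^2}{w_k+|F_k|},\qquad\text{with }0/0=0.
$$
Let $\CC_p$ be the set of summable sequences $D$, carried by the nonnegative
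integers, such that
$$
\sum_{N=1,2,4,\ldots}M\left(NDp^{N-1},p^N\right)<\infty.
$$
\end{definition}

By lemma~\ref{l.M} below, $\CC_p$ is a vector space.

\begin{theorem}[Dichotomy]\label{t.dich}
Let $p$ and $q$ be admissible.

(1) Assume that $q-p\in\CC_p$. For every $x$, the measures $\PP^p_x$ and
$\PP^q_x$ are equivalent on the set of paths whose transitions are all possible
for both $p$ and $q$. Under either measure, almost surely, all but finitely
many transitions are possible for both. Moreover,
$\|\PP^p_x-\PP^q_x\|\to0$ when $x\to\infty$.

(2) Assume that $q-p\notin\CC_p$. For every $x$ and $y$, the measures $\PP^p_x$
and $\PP^q_y$ are mutually singular on the event of survival.
\end{theorem}

We write $q\approx p$ in the first case. This is an equivalence relation, since
it holds if and only if $\|\PP^p_x-\PP^q_x\|\to0$, and its classes are convex.
A parameter which can be estimated consistently on survival, for every initial
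population, must be constant on each class. Two distributions from different
classes are separated with certainty by a surviving path.

We now compute the classes when the tail of $p$ is of power type.

\begin{definition}[Regular tails]
An admissible $p$ is \emph{regular} if there are positive constants $\gamma$,
$A$, $C$ and $k_0$ such that $p_k>0$ for $k\ge k_0$ and
\begin{equation}\label{e.reg}
C^{-1}(k/l)^A\le p_l/p_k\le C(k/l)^{1+\gamma},\qquad l\ge k\ge k_0.
\end{equation}
Let $U_a$ be uniform on $\{0,\ldots,a-1\}$, let $B_a=U_a^4$, and let
$$
\tau(s)=\EE\min(1,\xi^2/s^2),\qquad
w_a(k)=p_{|k|+a}+a^{-1}\tau(a)\,\e^{-k^2/a^2}.
$$
\end{definition}

By Potter's bounds, an admissible $p$ is regular as soon as $(p_k)$ is
regularly varying, of any index $-1-\alpha$. The boundary cases $\alpha=1$ and
$\alpha=2$ are included. No regularity is required from $q$ below.

\begin{theorem}[Explicit criterion]\label{t.reg}
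Let $p$ be regular and $q$ admissible. Then $q\approx p$ if and only if
\begin{equation}\label{e.crit}
\sum_a\frac{M\left((q-p)B_a,w_a\right)}{\tau(a)}<\infty.
\end{equation}
\end{theorem}

Informally, a generation of size $1/\tau(a)$ sees the offspring distribution
blurred at resolution $a$. The two terms of $w_a$ account for one exceptional
family and for the bulk of the generation.

\begin{corollary}[Three thresholds]\label{c.ex}
Let $p$ and $q$ be admissible with the same mean.

(1) Let $(p_k)$ be regularly varying of index $-1-\alpha$, with $1<\alpha<2$.
If $\sum_{k\ge k_0}k^{-1}(q_k/p_k-1)^2$ is finite, then $q\approx p$. The
converse holds when $q_k/p_k$ is eventually monotone.

(2) Let $p_k\sim ck^{-1-\alpha}$, with $1<\alpha<2$. For each $b$, let
$r_b\le b$ be a power of two. Assume that $q$ is obtained from $p$ by rounding
each value in $[b,2b)$, at random and without bias, to a neighbouring multiple
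of $r_b$. Then $q\approx p$ if and only if $\sum_b(r_b/b)^\alpha$ is finite.

(3) Let $p$ be regular, and let $q-p$ be finitely supported with
$\sum_kk^2(q_k-p_k)\ne0$. Then $q\approx p$ if and only if
$\sum_a(\EE\min(\xi^2,a^2))^{-2}$ is finite.
\end{corollary}

For example, let $p_k\sim ck^{-3}(\log k)^{-\beta}$. The variance is infinite
for $\beta\le1$, yet a perturbation as in (3) is detected if and only if
$\beta\ge1/2$.

When the variance is finite, no regularity is needed, and
theorem~\ref{t.dich} quickly gives the exact form of Lockhart's theorem.

\begin{proposition}[Finite variances]\label{p.var}
Let $p$ and $q$ be admissible, and let $p$ have finite variance. Then
$q\approx p$ if and only if the means are equal and
$\sum_a\big(\sum_{k\le a}k^2(q_k-p_k)\big)^2$ is finite.
\end{proposition}

We return to the Bayesian question, for which we recall two results. For
admissible $p$ with mean $m$, there are constants $c_n$, with
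$c_{n+1}/c_n\to m$, such that $X_n/c_n$ converges almost surely to a finite
limit $W$ which is positive on survival, see Heyde (1970). Under $\PP^p_x$, $W$
has a continuous positive density $f_{x,p}$ on $(0,\infty)$, and
\begin{equation}\label{e.llt}
c_n\PP^p_x(X_n=z_n)\to f_{x,p}(t)\quad\text{whenever}\quad z_n/c_n\to t>0,
\end{equation}
see Dubuc (1971) and Dubuc and Seneta (1976).

\begin{theorem}[Limit posteriors]\label{t.post}
Let $\Pi$ be a prior on countably many pairs $(y,q)$, with $y\ge1$ and $q$
admissible, and let $\Pi(x,p)>0$. The following holds $\PP^p_x$-almost surely
on survival, with convergence in total variation.

(1) The posterior given $X_{1:n}$ converges to the distribution proportional to
$$
\Pi(y,q)\,\frac{q^y(X_1)}{p^x(X_1)}
\prod_{n\ge1}\frac{q^{X_n}(X_{n+1})}{p^{X_n}(X_{n+1})}.
$$
It charges exactly those atoms of $\Pi$ for which $q\approx p$ and every
transition of $(y,X_1,X_2,\ldots)$ is possible for $q$.

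(2) The constants $c_n$ of $p$ are valid for every $q\approx p$. The posterior
given $X_{n:\infty}$ converges to the distribution proportional to
$\mathbf 1_{\{q\approx p\}}\,\Pi(y,q)\,f_{y,q}(W)$.
\end{theorem}

Hence late observations carry exactly two pieces of information, the class of
$p$ and the number $W$. For a known $p$, part (2) amounts to \eqref{e.llt}; see
also Lootgieter (1977).

Our last result shows that the assumption of finite means cannot be removed.

\begin{proposition}[Infinite means]\label{p.inf}
There exist $p$ and $q$ with infinite means and common support
$\{1,2,\ldots\}$ such that $\PP^p_1$ and $\PP^q_1$ are neither equivalent nor
mutually singular.
\end{proposition}

Theorems~\ref{t.dich} and~\ref{t.post} are proved in section~\ref{s.dich}, and
theorem~\ref{t.reg} and its corollary in section~\ref{s.reg}.
Section~\ref{s.ends} contains the proofs of the two propositions and a
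comparison with the binary case.

\section{The dichotomy}\label{s.dich}

\subsection{Preliminaries}

The letters $c$ and $C$ denote positive constants which may change from line to
line, and $\asymp$ means equality up to such constants.

\begin{lemma}\label{l.M}
(a) $M(F,w)\le\|F\|$ and $\|F\|^2\le(\|w\|+\|F\|)\,M(F,w)$.

(b) $M(tF,tw)=tM(F,w)$ for $t>0$. If $w\le tw'$ with $t\ge1$, then
$M(F,w')\le tM(F,w)$. For real $t$, $M(tF,w)\le\max(|t|,t^2)M(F,w)$.

(c) $M(\sum_iF^{(i)},\sum_iw^{(i)})\le\sum_iM(F^{(i)},w^{(i)})$. In particular,
\begin{gather*}
|M(F+G,w)-M(F,w)|\le\|G\|,\qquad M(FG,w|G|)\le\|G\|\,M(F,w),\\
M(F+G,w)\le2M(F,w)+2M(G,w).
\end{gather*}
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.M}]
Part (a) follows from the Cauchy--Schwarz inequality, and (b) from the
definition. The function $t\mapsto t^2/(1+|t|)$ is convex. Hence
$(t,v)\mapsto t^2/(v+|t|)$ is convex and homogeneous, and thus subadditive,
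which gives (c).
\end{proof}

\begin{lemma}\label{l.smooth}
Let $p$ be admissible. For every $r$, $\|\nabla^rp^N\|=O(N^{-r/2})$. If $D$ is
summable with total mass zero, then $\|Dp^N\|\to0$. For every real $t$ and
every large $N$,
$$
M(tN\nabla^2p^{N-1},p^N)\le C(t^2+|t|N^{-1/2}).
$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.smooth}]
Let $\beta=(\delta_0+\delta_1)/2$. Some power of $p$ charges two consecutive
integers. Therefore $p^N=\beta^n\pi+\pi'$, with $n=\lfloor cN\rfloor$,
$\pi,\pi'\ge0$ and $\|\pi'\|$ exponentially small. The $r$th elementary
symmetric function of $n$ fair signs has second moment $\binom nr$, and this
gives
$$
\sum_k\frac{(\nabla^r\beta^{n-r})(k)^2}{\beta^n(k)}=4^r\Big/\binom nr.
$$
The first claim follows by the Cauchy--Schwarz inequality. The second follows
by dominated convergence from $D=\sum_kD_k(\delta_k-1)$. Finally, $1-p$ and
$1-\beta^2$ are products of $\nabla$ with summable sequences, so that
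$N\|\nabla^2p^{N-1}-\nabla^2\beta^{n-2}\pi\|=O(N^{-1/2})$. The identity above
with $r=2$ and lemma~\ref{l.M} give the third claim.
\end{proof}

\subsection{Linearization}

Fix admissible $p$ and $q$, let $D=q-p$, and introduce
\begin{gather*}
H(N)=\sum_k\Big(\sqrt{p^N(k)}-\sqrt{q^N(k)}\Big)^2,\qquad
\Phi(N)=M(NDp^{N-1},p^N),\\
\ell(N)=N\|Dp^{N-1}\|,\qquad R_N=q^N-p^N-NDp^{N-1}.
\end{gather*}
A termwise comparison shows that $H(N)/2\le M(q^N-p^N,p^N)\le4H(N)$. By
lemma~\ref{l.M},
\begin{equation}\label{e.comp}
H(N)\le2\Phi(N)+2\|R_N\|,\qquad\Phi(N)\le4H(N)+\|R_N\|.
\end{equation}
The same lemma gives $\ell(N)^2\le2\Phi(N)$ when $\Phi(N)\le1/2$, and
\begin{equation}\label{e.mono}
\ell(N')\le(N'/N)\,\ell(N),\qquad\Phi(N')\le(N'/N)^2\,\Phi(N),\qquad N'\ge N.
\end{equation}
Recall also that $\|q^N-p^N\|^2\le4H(N)$.

The idea is the following. A path samples $H$ only along a sparse random
sequence, whereas by \eqref{e.mono} the sum of $\Phi$ converges along every
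geometric sequence or along none. We show that $R_N$ is quadratic in $\ell$,
and that sparse values of $H$ suffice to control $\ell$. Both steps use the
identity, valid for $1\le J\le N$,
\begin{equation}\label{e.berg}
q^N=\sum_{j<J}\binom NjD^jp^{N-j}
+\sum_{i=J}^N\binom{i-1}{J-1}D^Jp^{i-J}q^{N-i}.
\end{equation}
To check it, expand $(p+D)^N$ from left to right and stop when $D$ is chosen
for the $J$th time, at position $i$.

\begin{lemma}\label{l.rem}
If $\sum_k\ell(2^k)^2$ is finite, then so is
$\sum_k\max_{2^k\le N<2^{k+1}}\|R_N\|$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.rem}]
For $i\ge j\ge1$ and $n=\lfloor i/j\rfloor$, one has $\binom ij\le(6n)^j$ and
$\|D^jp^{i-j}\|\le\|Dp^{n-1}\|^j$. Hence
\begin{equation}\label{e.term}
\binom ij\|D^jp^{i-j}\|\le\big(6\,\ell(\lfloor i/j\rfloor)\big)^j.
\end{equation}
By \eqref{e.mono}, there is $n_0\ge1$ such that $6\ell(n)\le1/2$ for all
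$n\ge n_0$. By lemma~\ref{l.smooth}, there is $n_1\ge1$ such that
$3n_0\|Dq^{n_1}\|\le1/2$. For large $N$, apply \eqref{e.berg} with
$J=\lfloor N/(n_0+n_1)\rfloor$.

Each term of the last sum in \eqref{e.berg} has norm at most $2^{-J}$. For
$i\ge n_0J$, this follows from \eqref{e.term}. For $i<n_0J$, one has
$N-i\ge n_1J$, so the norm is at most $(3n_0)^J\|Dq^{n_1}\|^J$. Applying
\eqref{e.term} to the first sum as well, we get
$$
\|R_N\|\le N2^{-J}+144\sum_{2\le j<J}2^{-j}\,\ell(\lfloor N/j\rfloor)^2.
$$
If $2^k\le N<2^{k+1}$ and $t=\lceil\log_2j\rceil$, then $t\le k$ and
$\ell(\lfloor N/j\rfloor)\le4\ell(2^{k-t})$ by \eqref{e.mono}. It remains to
sum over $k$, then over $j$.
\end{proof}

\begin{lemma}\label{l.lin}
(1) If $D\in\CC_p$, then $\sum_k\max_{2^k\le N<2^{k+1}}H(N)$ is finite.

(2) If $\sum_nH(x_n)$ is finite for one sequence of positive integers
$x_n\to\infty$ with bounded ratios $x_{n+1}/x_n$, then $D\in\CC_p$.
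\end{lemma}

\begin{proof}[Proof of lemma \ref{l.lin}]
If $D\in\CC_p$, then lemma~\ref{l.rem} applies, and (1) follows from
\eqref{e.comp} and \eqref{e.mono}.

For (2), let the integer $K\ge3$ bound the ratios. For each large $j$, the
sequence has a term $N_j$ in $[K^j,K^{j+1})$. The numbers
$\varepsilon_j=\|q^{N_j}-p^{N_j}\|$ are square summable. The function
$u(n)=\|Dp^n\|$ is nonincreasing and tends to zero. Multiplying \eqref{e.berg}
with $J=2$ by $p^{2n}$ yields
$$
u(2n+N)\le N^{-1}\|q^N-p^N\|+N\,u(n)^2.
$$
Choose $j_0$ such that $K\varepsilon_j\le1/(4K^2)$ for $j\ge j_0$, then
$n_{j_0}$ so large that $K^{j_0}u(n_{j_0})\le1/(2K^2)$. Define
$n_{j+1}=2n_j+N_j$ and $v_j=K^ju(n_j)$. Then
$$
v_{j+1}\le K\varepsilon_j+K^2v_j^2.
$$
By induction, $v_j\le1/(2K^2)$. Hence $v_{j+1}\le K\varepsilon_j+v_j/2$, and
$(v_j)$ is square summable. Since $K>2$, one has $n_j\le CK^j$, so that
$\ell(N)\le CKv_j$ for $CK^j<N\le CK^{j+1}$. Thus lemma~\ref{l.rem} applies.
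By \eqref{e.comp}, $\sum_j\Phi(N_j)$ is finite, and \eqref{e.mono} shows that
$D\in\CC_p$.
\end{proof}

\subsection{Proof of theorem \ref{t.dich}}\label{s.proof}

Work under $\PP^p_x$ and let $\lambda_n=q^{X_n}(X_{n+1})/p^{X_n}(X_{n+1})$.
With $H(0)=0$,
\begin{equation}\label{e.cond}
\EE\big(1-\sqrt{\lambda_n}\mid X_{0:n}\big)=H(X_n)/2,\qquad
\EE\big((1-\sqrt{\lambda_n})^2\mid X_{0:n}\big)\le H(X_n).
\end{equation}
Let $\Sigma=\sum_{n\ge0}H(X_n)$. The next two facts hold almost surely, for
arbitrary offspring distributions.

On $\{\Sigma<\infty\}$, the series $\sum_n(1-\sqrt{\lambda_n})$ and
$\sum_n(1-\sqrt{\lambda_n})^2$ converge, by \eqref{e.cond} and martingale
convergence. Hence $\lambda_n\to1$, and $L=\prod_{n\ge0}\lambda_n$ converges
and is positive unless a factor vanishes.

On $\{\Sigma=\infty\}$, $\prod_{n\ge k}\lambda_n=0$ for every $k$. Indeed, the
partial products of the factors $\sqrt{\lambda_n}\,\e^{H(X_n)/2}$, $n\ge k$,
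form a nonnegative supermartingale.

Recall that the likelihood ratios of $X_{1:n}$ converge $\PP^p_x$-almost surely
to the density of the absolutely continuous part of $\PP^q_y$ with respect to
$\PP^p_x$. On survival, $X_n\to\infty$ and $X_{n+1}/X_n\to m$. If
$D\notin\CC_p$, lemma~\ref{l.lin} gives $\Sigma=\infty$ on survival. The
density vanishes there, and this proves part (2).

Assume now that $D\in\CC_p$, and fix $1<m'<m$. Chernoff's bound gives
$\PP^p_y(X_1\le m'y)\le\e^{-cy}$ for every $y\ge1$. Therefore
$$
\PP^p_y(X_{n+1}>m'X_n\text{ for all }n\ge0)
\ge\prod_{n\ge0}\big(1-\e^{-cy(m')^n}\big),
$$
which is bounded below and tends to $1$ as $y\to\infty$. By the Markov
property, the mean number of visits to $[2^k,2^{k+1})$ is bounded uniformly in
$k$ and $x$, and for fixed $k$ it tends to zero as $x\to\infty$. By
lemma~\ref{l.lin}, $\EE\Sigma$ is finite and tends to zero as $x\to\infty$.

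So $L>0$ almost surely on the paths which are possible for $q$, which means
that $\PP^p_x\ll\PP^q_x$ on the common paths. As $H$ is symmetric in $p$ and
$q$, the same argument gives the reverse relation. Finally, by \eqref{e.cond},
both series above tend to zero in $L^1$ as $x\to\infty$. Thus $L\to1$ in
probability, and $\|\PP^p_x-\PP^q_x\|=2\EE(1-L)^+\to0$. This proves part (1).

\subsection{Proof of theorem \ref{t.post}}

Under the joint distribution of the parameter and the path, the posterior mass
of each pair is a martingale in case (1) and a reversed martingale in case (2).
The limits form a probability vector, so the convergence holds in total
variation. The limit mass of the true pair is almost surely positive. It is
therefore enough to find the limits of the likelihood ratios of $(y,q)$ against
$(x,p)$. In case (1), this was done in section~\ref{s.proof}.

In case (2), the likelihood ratio is
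$$
\frac{\PP^q_y(X_n=z)}{\PP^p_x(X_n=z)}\bigg|_{z=X_n}\ \prod_{k\ge n}\lambda_k.
$$
On survival, the product is zero if $q\not\approx p$ and tends to $1$ if
$q\approx p$. In the latter case, $\PP^p_z$ and $\PP^q_z$ are not singular on
survival when $z$ is large. Some path then has a positive finite limit under
both normalizations, so these are asymptotically proportional and $(c_n)$ can
be used for $q$. By \eqref{e.llt}, the first factor tends to
$f_{y,q}(W)/f_{x,p}(W)$.

\subsection{Remarks}

Aperiodicity enters the proof of theorem~\ref{t.dich} only through the
convergence of $\|Dp^N\|$ and $\|Dq^N\|$ to zero. The theorem therefore holds
whenever the supports of $p$ and $q$ generate the same arithmetic progression.

Lemma~\ref{l.lin} is deterministic. With Kakutani's theorem, it shows that
$\CC_p$ also governs a random walk observed at geometrically growing times,
whatever the ratio.

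\section{Regular tails}\label{s.reg}

\subsection{Preliminaries}

Until section~\ref{s.end}, $p$ is regular and $p_k>0$ for every $k\ge0$. We may
take $k_0=1$ and $\gamma\le1$ in \eqref{e.reg}. From \eqref{e.reg} and
$\tau(s)=\int_0^12t\,\PP(\xi>st)\,\mathrm dt$, one gets
$\PP(\xi\ge k)\asymp kp_k$ for $k\ge1$, and
\begin{equation}\label{e.tau}
c\,(s/s')^\gamma\le\tau(s')/\tau(s)\le(s/s')^2,\qquad1\le s'\le s.
\end{equation}
In particular, $w_a\le C\tau(a)/a$ and $\|w_a\|\le C\tau(a)$. We need three
more properties of the weights:
\begin{gather}
w_b\le C(a/b)^3w_a\quad\text{if }b\le a,\label{e.w1}\\
w_a(j)\le Cw_{2a}(k)\quad\text{if }|j|\ge|k|/2\text{ or }|j-k|\le20a,
\label{e.w2}\\
w_aw_a\le C\tau(a)\,w_{2a}.\label{e.w3}
\end{gather}
For \eqref{e.w1}, use $w_a(k)\asymp\tau(a)/a$ when $|k|\le a$, and compare the
two terms of the weights separately otherwise. The same argument, with the cut
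at $|k|=40a$, gives \eqref{e.w2}. In the convolution \eqref{e.w3} at $k$, one
of the two indices has modulus at least $|k|/2$, so \eqref{e.w2} applies.

Let $D$ be summable and carried by the nonnegative integers. Define $\Phi$ as
before, and let
$$
d_a=M(DB_a,w_a)/\tau(a),\qquad\bar d_a=\sum_{b\le a}(b/a)^{1/2}d_b.
$$
We prove that $D\in\CC_p$ if and only if $\sum_ad_a$ is finite. By
\eqref{e.mono} and \eqref{e.tau}, for every fixed $\kappa>0$,
\begin{equation}\label{e.scale}
D\in\CC_p\iff\sum_a\Phi(\lceil\kappa/\tau(a)\rceil)<\infty.
\end{equation}
Both implications rely on the reconstruction of $D$ from its blurred versions.

\begin{lemma}\label{l.dec}
For every $a$, one can write $D=F+a^3\nabla^3G$, where $F$ and $G$ are summable
and carried by the nonnegative integers, and
$$
M(F,w_{2a})+M(G,w_{2a})\le C\tau(a)\,\bar d_a.
$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.dec}]
Identify sequences with their generating functions in $z$, and let $t=1-z^b$.
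Near $z=1$, the function $1/U_b=b(1-(1-t)^{1/b})/t$ is a power series in $t$
with coefficients in $[0,1]$. Let $\theta_b$ be the Taylor polynomial of degree
$2$ in $t$ of $U_b^{-4}$. Its coefficients are bounded, $B_1\theta_1=1$, and
$B_b\theta_b=1+O(t^3)$.

Since $B_{2b}=B_b(1-t/2)^4$ and $1-z^{2b}=2t-t^2$, the difference
$B_b\theta_b-B_{2b}\theta_{2b}$ is $B_b$ times a polynomial in $t$ of degree at
most $8$ with bounded coefficients. This polynomial is divisible by
$t^3=b^3\nabla^3U_b^3$. So the difference equals $b^3\nabla^3B_b\eta_b$, where
$\eta_b$ is carried by $[0,8b]$ and $\|\eta_b\|\le C$. Summing over $b<a$ gives
the decomposition, with
$$
F=DB_a\theta_a,\qquad G=\sum_{b<a}G^{(b)},\qquad G^{(b)}=(b/a)^3DB_b\eta_b.
$$
By \eqref{e.w2}, $w_b|\eta_b|\le Cw_{2b}$. Lemma~\ref{l.M} then gives
$M(DB_b\eta_b,w_{2b})\le C\tau(b)d_b$, and likewise
$M(F,w_{2a})\le C\tau(a)d_a$. By \eqref{e.w1} and \eqref{e.tau},
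$$
M\big(G^{(b)},(b/a)^{1/2}w_{2a}\big)\le C(b/a)^{5/2}\tau(b)d_b
\le C(b/a)^{1/2}\tau(a)d_b.
$$
Lemma~\ref{l.M}(c) allows us to add these bounds.
\end{proof}

\subsection{Sufficiency}

For a distribution $\pi$ with support $\{0,1,\ldots\}$, the score
$k\mapsto(\nabla\pi)(k)/\pi(k)$ is centered under $\pi$. Let $I(\pi)$ be its
second moment. The functional $I$ is convex, and $\|\nabla\pi\|^2\le I(\pi)$.

\begin{lemma}\label{l.fish}
If $s\ge1$ and $n\tau(s)\ge1$, then $I(p^n)\le C/s^2$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.fish}]
Let $\mu_b(k)$, $k\ge0$, be the distribution proportional to
$\varphi((k+1)/b)$, where $\varphi(t)=t^3(1+t)^{-A-4}$. Then
$|\nabla\mu_b|(k)\le C\mu_b(k)/(k+1)$, hence $I(\mu_b)\le C/b^2$. Separating
$b\le k+1$ from $b>k+1$ and using \eqref{e.reg}, one gets
$\sum_bbp_b\,\mu_b(k)\le Cp_k$. Thus, for a small $\varepsilon>0$,
$$
p=\varepsilon\sum_bbp_b\,\mu_b+\rho,\qquad p/2\le\rho\le p,
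$$
and the score of $\rho/\|\rho\|$ is bounded. Draw each $\xi_i$ by first
choosing a component of this mixture. Set $Y_i=b$ for the component $\mu_b$ and
$Y_i=1$ for the last one.

The score of a sum of independent variables is the conditional expectation,
given the sum, of any weighted average of their scores. Use weights
proportional to $Y_i^2$, conditionally on the components. By convexity,
$$
I(p^n)\le C\,\EE\frac1{Y_1^2+\cdots+Y_n^2}
=C\int_0^\infty\big(\EE\,\e^{-tY_1^2}\big)^n\,\mathrm dt.
$$
For $t\le1$,
$1-\EE\,\e^{-tY_1^2}\ge c\sum_bbp_b\min(1,tb^2)\ge c\,\tau(t^{-1/2})$. By
\eqref{e.tau}, the integrand is at most $\exp(-c(s^2t)^{\gamma/2})$ on
$[s^{-2},1]$. It is at most $1$ on $[0,s^{-2}]$, and at most $\e^{-nt}$ on
$[1,\infty)$, where $n\ge cs^\gamma$. Each range contributes $O(s^{-2})$.
\end{proof}

\begin{lemma}\label{l.op}
There is a power of two $K$ with the following property. Let $a$ be large,
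$N=\lceil1/\tau(Ka)\rceil$ and $r\in\{0,3\}$. For every summable $F$ carried by
the nonnegative integers,
$$
M(Na^r\nabla^rFp^{N-1},p^N)\le C\,M(F,w_{2a})/\tau(a).
$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.op}]
We argue by duality. Put $s=Ka$; until $K$ is chosen, constants do not depend
on it. Let $g$ be a finitely supported function with $\EE g(S_N)^2\le1$. Let
$h(k)=\EE g(k+S_{N-1})$, and write $\partial h(k)=h(k+1)-h(k)$.

\emph{Differences of $h$.} For $1\le i\le N/2$, let $n=\lfloor N/(2i)\rfloor$
and $I_i=I(p^n)^i$. Summation by parts in $i$ independent blocks of $n$
summands shows that $g_i(x)=\EE\,\partial^ig(x+S_{in})$ satisfies
$g_i(x)^2\le I_i\,\EE g(x+S_{in})^2$. Hence $\EE g_i(S_{N-in})^2\le I_i$. For
$j\le N-in$, the conditional expectation of $g_i(S_{N-in})$ given $\xi_j$ is
$\partial^ih(\xi_j)$. Bessel's inequality yields
$$
\big(\EE\,\partial^ih(\xi)\big)^2
+\tfrac N2\operatorname{Var}\big(\partial^ih(\xi)\big)\le I_i.
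$$
This also holds for $i=0$, with $I_0=1$. Since $p_0>0$, $p_{k+s}\le Cp_k$ and
$N\PP(\xi\ge s)\le2$, it follows that
\begin{equation}\label{e.diff}
(\partial^ih(0))^2+N\sum_{k\ge0}p_{k+s}(\partial^ih(k))^2\le CI_i.
\end{equation}

\emph{Size of $I_i$.} Let $\varrho=sp_s/\tau(s)$ and
$R=1+\lceil\log^+(1/\varrho)\rceil$. Then $R=O(\log s)$, so $R+3\le N/2$ for
large $a$. We claim that
\begin{equation}\label{e.Ii}
I_i\le(Ci/s^2)^i,\qquad1\le i\le R+3.
\end{equation}
Let $V(s)=s^2\tau(s)=\EE\min(\xi^2,s^2)$ and $s'=s/\sqrt{8i}$. Then
$$
V(s)-V(s')\le s^2\,\PP(\xi>s')\le C(R+3)^{A/2}\varrho\,V(s).
$$
If $\varrho$ is below a suitable constant, this is at most $V(s)/2$. Then
$\tau(s')\ge4i\tau(s)\ge1/n$, and lemma~\ref{l.fish} gives \eqref{e.Ii}.
Otherwise $R$ is bounded, \eqref{e.tau} gives $n\tau(cs)\ge1$ for a small $c$,
and lemma~\ref{l.fish} applies again.

\emph{A Gaussian bound.} For $k\ge0$, Newton's formula reads
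$$
\partial^rh(k)=\sum_{i<R}\binom ki\partial^{r+i}h(0)
+\sum_{0\le l<k}\binom{k-1-l}{R-1}\partial^{r+R}h(l).
$$
Let $t=k/s$. By \eqref{e.Ii}, $I_{r+i}\le C^{i+1}\,i!\,s^{-2(r+i)}$ for
$i\le R$. By \eqref{e.diff}, $s^r$ times the modulus of the first sum is at
most $C\sum_i(Ct)^i/\sqrt{i!}\le C\e^{Ct^2}$.

For $l<k$, one has $Np_{l+s}\ge c\varrho s^{-1}(1+t)^{-A}$. By \eqref{e.diff},
the Cauchy--Schwarz inequality and $1/\varrho\le\e^R$, the square of the second
sum, multiplied by $s^{2r}$, is at most
$$
\frac{C^R\,R!\,t^{2R-1}(1+t)^A}{((R-1)!)^2\,\varrho}
\le C(1+t)^{A+1}\frac{(Ct^2)^{R-1}}{(R-1)!}\le C\e^{Ct^2}.
$$
Thus $(s^r\partial^rh(k))^2\le C_1\exp(C_1k^2/s^2)$, where $C_1$ does not
depend on $K$.

\emph{Conclusion.} Fix $K$ with $K^2\ge8C_1$. The last bound handles the
Gaussian term of $w_{2a}$, and \eqref{e.diff} handles the other one:
$$
N\sum_{k\ge0}w_{2a}(k)\,(a^r\partial^rh(k))^2\le C.
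$$
Since $\sum_xg(x)(\nabla^rFp^{N-1})(x)=(-1)^r\sum_kF_k\,\partial^rh(k)$, taking
the supremum over $g$ gives
$$
\sum_x\frac{(Na^r\nabla^rFp^{N-1})(x)^2}{p^N(x)}
\le CN\sum_k\frac{F_k^2}{w_{2a}(k)}.
$$
Apply this to the restriction of $F$ to $\{|F|\le w_{2a}\}$, for which the last
sum is at most $2M(F,w_{2a})$. The rest of $F$ has norm at most $2M(F,w_{2a})$,
and $\|a^r\nabla^rp^{N-1}\|\le a^rI_r^{1/2}\le C$. Lemma~\ref{l.M}(c) and the
bound $N\le C/\tau(a)$ complete the proof.
\end{proof}

Lemmas~\ref{l.dec} and~\ref{l.op} give
$\Phi(\lceil1/\tau(Ka)\rceil)\le C\bar d_a$ for large $a$. Since
$\sum_a\bar d_a\le4\sum_ad_a$, \eqref{e.scale} shows that $D\in\CC_p$ whenever
$\sum_ad_a$ is finite.

\subsection{Necessity}

We must now remove the factor $p^{N-1}$ from $Dp^{N-1}$. When $N\tau(a)$ is
small, this factor is close to a translation at resolution $a$, and the error
can be absorbed by the finer scales.

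\begin{lemma}\label{l.loc}
Let $n\tau(a)\le1/16$, and let $\pi$ be the distribution of
$S_n-\lfloor n\EE(\xi;\xi\le a)\rfloor$. Then
$$
\sum_k\pi_k\min(1,|k|/a)\le2\sqrt{n\tau(a)}+1/a,\qquad
\pi U_a\le Cw_a/\tau(a).
$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{l.loc}]
Some summand exceeds $a$ with probability at most $n\tau(a)$, and the sum of
the other summands has variance at most $na^2\tau(a)$. This gives the first
bound.

For the second, fix $k$ and let $x=|k|$. The bound is trivial when $x/a$ is
bounded, so let $x/a$ be large. Put
$\omega=ap_x/\tau(a)\le C(a/x)^{1+\gamma}$. We must show that
$\pi((k-a,k])\le C(\omega+\e^{-x^2/a^2})$.

Let $Q=8(1+\gamma)/\gamma$. The event that some summand exceeds $x/Q$
contributes at most $na\max_{l>x/Q}p_l\le C\omega$. On the complementary event
we use Chernoff's bound, with
$$
v=4\min\big(x^2/a^2,\log(1/\omega)\big),\qquad\lambda=\pm v/x.
$$
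Consider $\e^{\lambda\xi}-1-\lambda\xi\mathbf 1_{\{\xi\le a\}}$ on
$\{\xi\le x/Q\}$. When $|\lambda|\xi\le1$, it is at most $\lambda^2\xi^2$ if
$\xi\le a$ and at most $2$ if $\xi>a$. When $|\lambda|\xi>1$, it is at most
$2\e^{v/Q}$. The probability that no summand exceeds $x/Q$ and that
$|S_n-n\EE(\xi;\xi\le a)|\ge x/2$ is therefore at most
$$
2\exp\Big(-v/2+n\tau(a)(2+v^2a^2/x^2)+2n\,\e^{v/Q}\,\PP(\xi>x/v)\Big).
$$
The middle term is at most $1/8+v/4$. The last term is bounded, because
$$
n\PP(\xi>x/v)\le Cv^Anxp_x\le Cv^A\omega x/a
\le Cv^A\omega^{\gamma/(1+\gamma)}\le Cv^A\e^{-2v/Q}.
$$
So this probability is at most $C\e^{-v/4}\le C(\omega+\e^{-x^2/a^2})$.
\end{proof}

Assume that $D\in\CC_p$. Fix $0<\kappa\le1/32$; the constants below do not
depend on $\kappa$. Let $a\ge a_0(\kappa)$ be large, let
$N=\lceil\kappa/\tau(a)\rceil$, and let $\pi$ be as in lemma~\ref{l.loc} with
$n=N-1$. Lemma~\ref{l.dec} yields
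\begin{equation}\label{e.split}
DB_{4a}=D\pi B_{4a}+F\sigma_0(1-\pi)+G\sigma_3(1-\pi),\qquad
\sigma_r=a^r\nabla^rB_{4a}.
\end{equation}
The sequences $\sigma_0$ and $\sigma_3$ are carried by $[0,16a]$ and bounded by
$C/a$, and $\|\nabla\sigma_r\|\le C/a$. By lemma~\ref{l.loc} and \eqref{e.w2},
$$
\|\sigma_r(1-\pi)\|\le C\sqrt\kappa,\qquad
|\sigma_r(1-\pi)|\le Cw_{2a}/\tau(a).
$$
By \eqref{e.w3}, $w_{2a}|\sigma_r(1-\pi)|\le Cw_{4a}$. Lemmas~\ref{l.M}
and~\ref{l.dec} now show that $M(\,\cdot\,,w_{4a})$ is at most
$C\sqrt\kappa\,\tau(a)\bar d_a$ for each of the last two terms of
\eqref{e.split}.

For the first term, $\pi$ is a translate of $p^{N-1}$, so lemma~\ref{l.M} gives
$$
M(D\pi B_{4a},N^{-1}p\pi B_{4a})\le\Phi(N)/N.
$$
Lemma~\ref{l.loc} also applies with $n=N$, and the two centerings differ by at
most $2a$. Hence $N^{-1}p\pi B_{4a}\le C\kappa^{-1}w_{4a}$. Altogether,
$$
d_{4a}\le C\kappa^{-2}\,\Phi(\lceil\kappa/\tau(a)\rceil)
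+C\sqrt\kappa\,\bar d_a.
$$
Sum this over $a_0\le a\le a_1$. Every $d_b$ is finite, so \eqref{e.scale}
gives
$$
\sum_{b\le4a_1}d_b\le C(\kappa,D)+4C\sqrt\kappa\sum_{b\le a_1}d_b,
$$
where $C(\kappa,D)$ is finite and does not depend on $a_1$. Choosing $\kappa$
with $4C\sqrt\kappa\le1/2$ proves that $\sum_bd_b$ is finite.

\subsection{End of the proof of theorem \ref{t.reg}}\label{s.end}

The theorem is now proved when $p$ has full support. A general regular $p$
vanishes at finitely many points. Put a small mass on each of them, and correct
three atoms so that the moments of orders $0$, $1$ and $2$ of the perturbation
vanish. This gives a regular $\tilde p$ with full support, and
$p-\tilde p=\nabla^3G$ with $G$ finitely supported.

The weights attached to $p$ and $\tilde p$ are comparable for large $a$, so the
convergence of $\sum_ad_a$ defines the same vector space of sequences $D$ for
both. This space contains $\nabla^3G$, because
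$\|\nabla^3GB_a\|=O(a^{-3})$ and $\tau(a)\ge ca^{-2}$. Hence
$p\approx\tilde p$. Consequently, $q\approx p$ if and only if $q-\tilde p$
belongs to this space, that is, if and only if $q-p$ does.

\subsection{Proof of corollary \ref{c.ex}}

Let $D=q-p$. In (1) and (2), $\tau(a)\asymp ap_a$ and $w_a(k)\asymp p_{|k|+a}$
for large $a$.

(1) Write $D_k=\varepsilon_k\tau(k)/k$ for $k\ge1$, so that
$\sum_k\varepsilon_k^2/k$ is finite. Split $D$ into its restrictions $D'$ to
$\{k>a\}$ and $D''$ to $\{k\le a\}$. Since
$(p\mathbf 1_{\{k>a\}})B_a\le Cw_a$, lemma~\ref{l.M} gives
$M(D'B_a,w_a)\le C\sum_{k>a}\varepsilon_k^2\tau(k)/k$. After division by
$\tau(a)$, this is summable over $a$.

The sequence $D''B_a$ is carried by $[0,5a]$. As $D$ has mass and mean zero, a
Taylor expansion of order two bounds it by $C\rho_a/a$, where
$\rho_a=\sum_k|D_k|\min(k/a,k^2/a^2)$. Its contribution to $d_a$ is thus at
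most $C(\rho_a/\tau(a))^2$. By Potter's bounds,
$$
\rho_a/\tau(a)\le C\sum_kk^{-1}|\varepsilon_k|\min(k/a,a/k)^c,
$$
which is square summable over $a$ by the Cauchy--Schwarz inequality.

Conversely, let $q_k/p_k$ be eventually monotone. For large $a$, the indices in
$[5a,6a]$ give $d_a\ge c\min(1,\min_{a\le k\le6a}(q_k/p_k-1)^2)$, and the
converse follows.

(2) The part of $D$ created by rounding $[b,2b)$, once convolved with $B_a$,
has norm at most $Cb^{-\alpha}\min(1,r_b^2/a^2)$. Dividing by $\tau(a)$ and
summing over $a$ gives at most $C(r_b/b)^\alpha$. Conversely, if $r_b\ge16$ and
$a=r_b/16$, then $qB_a$ vanishes on half of $[b,2b)$. For large $b$, these
indices contribute at least $c(r_b/b)^\alpha$ to \eqref{e.crit}. The terms
$(r_b/b)^\alpha$ with $r_b<16$ are always summable.

(3) Here $D=t\nabla^2+\nabla^3G$, with $t\ne0$ and $G$ finitely supported. By
section~\ref{s.end}, only the first term matters. The sequence $\nabla^2B_a$ is
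carried by $[0,4a]$, is bounded by $Ca^{-3}$ and has norm of order $a^{-2}$. On
this interval, $w_a\asymp\tau(a)/a\ge ca^{-3}$. Therefore
$M(\nabla^2B_a,w_a)/\tau(a)\asymp(a^2\tau(a))^{-2}$, as required.

\section{Finite variances and infinite means}\label{s.ends}

\subsection{Proof of proposition \ref{p.var}}

Let $D=q-p$. If $q\approx p$, then $\ell(N)\to0$. The Fourier transform of
$Dp^{N-1}$ at $t$, with $N=\lfloor t^{-2}\rfloor$, then shows that
$\widehat D(t)=o(t^2)$ as $t\to0$. So each of the two conditions in the
proposition implies that $q$ has the mean of $p$ and a finite variance, and we
assume this.

Let $N=a^2$ and $t_a=\sum_{k\le a}\binom k2D_k$. For $k\le a$, write
$\delta_k=1-k\nabla+\binom k2\nabla^2+\nabla^3G$ with $\|G\|\le k^3$. For
$k>a$, write $\delta_k=1-k\nabla+\nabla G$ with $\|G\|\le2k$.
Lemma~\ref{l.smooth} gives
$$
\|NDp^{N-1}-t_aN\nabla^2p^{N-1}\|\le C\sum_k|D_k|\min(k^3/a,ka).
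$$
The sum of the right side over $a$ is at most $C\sum_kk^2|D_k|$. By
\eqref{e.mono}, $D\in\CC_p$ if and only if the numbers
$M(t_aN\nabla^2p^{N-1},p^N)$ are summable over $a$.

The $t_a$ are bounded, so by lemma~\ref{l.smooth} these numbers are at most
$C(t_a^2+1/a)$. They are at least $ct_a^2$ for large $a$ by
lemma~\ref{l.M}(a), since the Fourier transform at $1/a$ shows that
$\|N\nabla^2p^{N-1}\|\ge c$. Finally, $2t_a=\sum_{k\le a}k^2D_k+O(1/a)$.

\subsection{Proof of proposition \ref{p.inf}}

Let $p$ have generating function $1-\sqrt{1-z}$, so that $p_k\asymp k^{-3/2}$.
The formula
$$
p^n(k)=\frac n{2k-n}\binom{2k-n}k2^{n-2k},\qquad k\ge n,
$$
shows that $p^n$ is unimodal with maximum $O(n^{-2})$. Hence
$\|\nabla p^n\|=O(n^{-2})$. For each $t>0$, $(1-\e^{-t2^n})^{X_n}$ is a bounded
martingale, as in Grey (1977). It follows that, under $\PP^p_1$,
$2^{-n}\log X_n$ converges almost surely to a standard exponential variable
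$Z$.

Let $T$ be the set of integers $k$ such that $2^{-j}\log k\in[1,1.5]$ for some
$j\ge0$. Define $q$ by moving half of the mass of each $k\in T$ to the point
$1$. Call $[N^{1.9},N^{2.1}]$ the window of $N$. The sum of
$Np_k\min(1,k/N^2)$ over $k$ outside the window is $O(N^{-0.05})$.

If $2^{-j}\log N\in[1.6,1.9]$ for some $j$, the window avoids $T$. Write
$q^N-p^N=(q-p)\sum_{i<N}p^iq^{N-1-i}$. Since $q\ge p/2$, each $p^iq^{N-1-i}$
is the product of $p^{\lfloor N/3\rfloor}$ with a subprobability, up to an
exponentially small mass. Therefore $H(N)\le\|q^N-p^N\|=O(N^{-0.05})$.

If $2^{-j}\log N\in[1.1,1.4]$ for some $j$, the window lies in $T$. At
$z=1-N^{-2}$, the generating functions of $p^N$ and $q^N$ then tend to $\e^{-1}$
and $\e^{-1/2}$. Therefore $H(N)\ge c$ for all large such $N$.

By the two facts in section~\ref{s.proof}, the density $L$ is positive on
$\{1.6<Z<1.9\}$ and zero on $\{1.1<Z<1.4\}$. Both events have positive
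probability, which proves the proposition.

\subsection{Comparison with the binary case}

In Piau's model the offspring distribution is a function of the path. Among all
admissible distributions, those carried by two consecutive integers are the
only ones which are alone in their class. Indeed, each of them is the unique
minimizer of the variance for its mean, so proposition~\ref{p.var} applies.
Any other admissible $p$ has three atoms. One can add a small mass at any
fourth point and correct these atoms in such a way that $q-p=\nabla^3G$, with
$G$ finitely supported. Then $\Phi(N)=O(N^{-1/2})$ by lemma~\ref{l.smooth}, and
$q\approx p$.

For heavy tails, the classes cannot even be labelled by parameters. Let $p$ be
admissible with full support and $p_k\sim ck^{-1-\alpha}$, where $1<\alpha<2$.
For a small $\varepsilon>0$ and a sequence $\omega$ of zeros and ones, let
$$
q_\omega=p+\varepsilon\sum_{b=4,16,64,\ldots}
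\omega_b\,b^{-\alpha}\,\delta_b(1-\delta_b)^2U_b.
$$
These distributions are regular and have the same mean. If $\omega$ and
$\omega'$ differ in finitely many places, then $q_\omega\approx q_{\omega'}$,
by repeated use of corollary~\ref{c.ex}(3). Otherwise, each large $b$ where
they differ contributes at least $c$ to \eqref{e.crit} at $a=b/8$, so that
$q_\omega\not\approx q_{\omega'}$.

Now draw $\omega$ by fair coin tossing. By Kolmogorov's zero--one law, every
real Borel function of $q_\omega$ which is constant on classes is almost surely
constant. Yet each class has probability zero. Hence no countable family of
consistently estimable parameters separates the classes.

\end{document}
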